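# Tight Limits on Efficient Planning with Factored Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately a factored Markov decision process (MDP) can be solved when a good basis is supplied. Let $L=1/(1-\gamma)$ be the horizon, and suppose that the optimal value function is within $\varepsilon$, in max-norm, of the span of the basis. The factored linear program (LP) of Guestrin, Koller, Parr and Venkataraman then locates the optimal value of any state in an interval of length $2\varepsilon L$. We show that the constant 2 is optimal among all polynomial-time algorithms: unless NP = RP, the length cannot be reduced to $(2L-L^\delta)\varepsilon$ for any $\delta>0$. For policies, we obtain a tight tradeoff between time and loss. Let $N$ be the size of the instance, counting its factored LP, and with $L$ and the ratio of the rewards to $\varepsilon$ in unary. Lookahead of depth $\ell\le L$ achieves loss $2\varepsilon L^2/\ell$ in time $N^{O(\ell)}$ per decision. Under the randomized exponential time hypothesis, every planner with this loss needs time $N^{\Omega(\ell)}$, for all large $\ell$ and every fixed integer horizon $L\ge\ell^4$. Under that hypothesis, no polynomial-time planner has loss $o(\varepsilon L^2)$, although the span contains a function whose greedy policy loses at most $2\varepsilon L$. Our lower bounds hold for explicitly given MDPs whose cost networks have no edges.

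## 1. Introduction

A *factored MDP* describes an exponentially large decision problem by small transition and reward tables. Guestrin, Koller, Parr, and Venkataraman (2003) showed how to plan in such a model with a *factored value function*, a weighted sum of basis functions of small scope. Their main tool is the *factored LP*, which replaces exponentially many linear constraints by an equivalent system built by variable elimination. Its size is governed by the induced width of a graph called the *cost network*.

The method needs a basis that approximates the optimal value function well, and it needs narrow cost networks. We grant both and ask how much better any algorithm could do.

Write $L=1/(1-\gamma)$, and let $\varepsilon$ bound the max-norm distance from the optimal value function to the span of the basis. If $\varepsilon=0$, approximate linear programming solves the problem exactly. Otherwise, its value estimates can be off by $2\varepsilon L$ (de Farias & Van Roy, 2003), and policies derived from them can lose an amount of order $\varepsilon L^2$. The best weights do better by a factor of about $L$ on both counts: they have error $\varepsilon$, and their greedy policy loses at most $2\varepsilon L$ (Singh & Yee, 1994). A planner holds the complete model, so it lacks no information. One might therefore hope to remove the extra factor by a better algorithm.

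We show that, under standard complexity assumptions, this cannot be done in polynomial time. Our first result concerns values. Unless NP = RP, no polynomial-time algorithm improves the bound $2\varepsilon L$ even to $(2L-L^\delta)\varepsilon$. Factored approximate linear programming is thus an optimal approximation algorithm, including its leading constant.

Our second and main result concerns policies. Here any constant factor can be gained by searching ahead, and we determine the cost of doing so. On instances of size $N$, loss $2\varepsilon L^2/\ell$ can be achieved in time $N^{O(\ell)}$. Under the randomized exponential time hypothesis, it requires time $N^{\Omega(\ell)}$. The lower bound holds for each fixed integer horizon $L\ge\ell^4$, with variables whose domains may grow with $N$. It applies to every planner, whether or not that planner uses linear programming or value functions.

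Finally, we treat the default action model, on which the max-norm policy iteration of Guestrin *et al.* relies. Loss $\varepsilon L^{2-\delta}$ is unattainable there unless NP = RP. This holds even with binary variables that never influence one another and an indicator basis function for each variable.

In all three constructions the cost networks have no edges, so the factored LP is as simple as it can be. This separates our results from the hardness theorems of Kane, Liu, Lovett, and Mahajan (2022), whose ideas we build on. Those theorems already apply at $\varepsilon=0$, where our problem is easy. The difficulty in our instances is caused by the approximation error alone, and the task is to keep that error as small as the upper bounds allow.

Section 2 defines the problem, and Section 3 gives the upper bounds. Section 4 introduces two devices used in our reductions. Section 5 treats values, Section 6 the default action model, and Section 7 the tradeoff between time and loss. We discuss related work in Section 8. Proofs appear in the appendix.

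## 2. Factored MDPs and Factored Value Functions

### 2.1 The Model

A state $\mathbf x$ assigns values to finitely many variables with finite domains. For each action $a$, a dynamic Bayesian network (DBN) gives the distribution of each next-step variable, conditioned on its parents in the current step. The reward $R(\mathbf x,a)$ is a sum of local terms and satisfies $|R|\le R_{max}$. All local functions are given as rational tables.

We take the *horizon* $L=1/(1-\gamma)$ to be an integer, with $L\ge2$. The optimal value function $\mathcal V^*$ is the fixed point of

$$\mathcal T^*\mathcal V(\mathbf x)=\max_a\Big[R(\mathbf x,a)+\gamma\sum_{\mathbf x'}P(\mathbf x'\mid\mathbf x,a)\mathcal V(\mathbf x')\Big].$$

A basis consists of local functions $h_i$, one of which is the constant 1. We write $\mathcal H$ for its span. The *backprojection* of $h_i$ is $g_i^a(\mathbf x)=\sum_{\mathbf x'}P(\mathbf x'\mid\mathbf x,a)h_i(\mathbf x')$. The *cost network* of action $a$ joins two variables if they occur together in one of its reward terms or in one of the functions $\gamma g_i^a-h_i$.

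Call $f\in\mathcal H$ *feasible* if $f\ge\mathcal T^*f$. Approximate linear programming (Schweitzer & Seidmann, 1985) minimizes a weighted average of $f$ over the feasible functions. Given an elimination order, the factored LP represents the feasible set exactly, using a number of constraints that is exponential only in the induced width of the cost networks (Guestrin *et al.*, 2003, Theorem 4.4 and Section 5).

### 2.2 Instances and Planners

**Definition 2.1** *An* instance *consists of a factored MDP, a basis, an elimination order, a start state $\mathbf x_0$, and a rational $\varepsilon>0$, with the promise that*

$$\min_{f\in\mathcal H}\|\mathcal V^*-f\|_\infty\le\varepsilon .$$

*Its* size *$N$ is the sum of the length of its description, the length of its factored LP, $L$, and $R_{max}/\varepsilon$. The instance has* width zero *if no cost network has an edge.* □

At width zero, the length of the factored LP is polynomial in that of the description. Counting $L$ and $R_{max}/\varepsilon$ in the size only makes our lower bounds stronger.

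**Definition 2.2** *A* planner *is a randomized algorithm that receives an instance and then chooses actions along a trajectory from $\mathbf x_0$. It observes the states and may keep any memory. Its* time per decision *includes any preprocessing. Its* loss *is $\mathcal V^*(\mathbf x_0)$ minus its expected discounted return.* □

As usual, we count drawing a sample from a rational probability table as a polynomial-time operation.

### 2.3 Complexity Assumptions

The *randomized exponential time hypothesis* (rETH) states that, for some $s_0>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{s_0n})$. *Unique 3-SAT* is 3-SAT restricted to formulas with at most one satisfying assignment. We use two known facts.

**(F1)** If Unique 3-SAT has a bounded-error polynomial-time algorithm, then NP = RP (Valiant & Vazirani, 1986).

**(F2)** Under rETH, there is an $s>0$ such that no bounded-error algorithm decides Unique 3-SAT on formulas with $m$ clauses in time $O(2^{sm})$.

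Calabro, Impagliazzo, Kabanets, and Paturi (2008) prove (F2) with the number $n$ of variables in place of $m$. The version above follows from the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001). For any $\alpha>0$, that lemma rewrites a formula, in time $2^{\alpha n}\mathrm{poly}(n)$, as a disjunction of at most $2^{\alpha n}$ formulas on the same variables, each with $O_\alpha(n)$ clauses. Each of these inherits the uniqueness promise.

## 3. What the Factored LP Achieves

The upper bounds in this section combine known arguments. We include them to fix the constants that our lower bounds must match. Define

$$\widehat{\mathcal V}(\mathbf x)=\min\{f(\mathbf x): f\in\mathcal H \text{ is feasible}\}.$$

One factored LP, with all state relevance weight on $\mathbf x$, computes this number in time polynomial in $N$.

**Lemma 3.1 (de Farias & Van Roy, 2003)** *Every feasible $f$ satisfies $f\ge\mathcal V^*$, and some feasible $f$ satisfies $f\le\mathcal V^*+2\varepsilon L$. Hence $\mathcal V^*(\mathbf x)\in[\widehat{\mathcal V}(\mathbf x)-2\varepsilon L,\ \widehat{\mathcal V}(\mathbf x)]$ for all $\mathbf x$.*

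**Proof:** See Appendix A.1. □

For the simplest bases, a single LP with the uniform weights used by Guestrin *et al.* already yields a policy guarantee.

**Proposition 3.2** *Suppose that all variables are binary and each basis function depends on at most one variable. Then the greedy policy obtained by approximate linear programming with uniform state relevance weights has loss at most $4\varepsilon L^2$.*

**Proof:** See Appendix A.2. □

For a general basis, we can use $\widehat{\mathcal V}$ at the leaves of a sampled search tree (Kearns, Mansour, & Ng, 2002). The planner works in blocks of $\ell$ steps and always searches to the end of the current block.

**Theorem 3.3** *For $1\le\ell\le L$, there is a planner with loss at most $2\varepsilon L^2/\ell$ and time $N^{O(\ell)}$ per decision.*

**Proof:** See Appendix A.3. □

## 4. Preconditions and Machines

We now describe two devices that express a satisfiability problem without adding edges to any cost network.

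### 4.1 Preconditions

A *precondition* of an action requires one variable to lie in a given subset of its domain. An action is *legal* in a state if all of its preconditions hold. Our MDPs are specified by preconditions and by *base rewards* in $[-p,1]$, for some $p\ge0$. Every state has a legal action.

The actual reward is the base reward minus $(p+1)L$ for each violated precondition. Each penalty term involves a single variable. The effects of an action are the same whether or not it is legal.

**Lemma 4.1** *Any planner can be converted, with polynomial overhead, into one that takes only legal actions and has at least the same expected return. In particular, $\mathcal V^*$ is the optimal value over legal policies.*

**Proof:** See Appendix A.4. □

### 4.2 Machines

Let $\varphi$ be a 3-CNF formula with $m$ clauses, in which every variable occurs. For $2\le k\le m$, divide the clauses into $k$ groups of size at most $\lceil m/k\rceil$. Let $S_i$ be the set of assignments to the variables of group $i$ that satisfy its clauses. We regard these sets as disjoint. We assume that they are nonempty, as otherwise $\varphi$ is plainly unsatisfiable. Their sizes are at most

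$$D=8^{\lceil m/k\rceil}.$$

Two such assignments *agree* if they coincide on their common variables. A *solution* is a pairwise agreeing tuple in $S_1\times\dots\times S_k$. Solutions correspond bijectively to satisfying assignments of $\varphi$.

**Definition 4.2** *A* machine *consists of a* register *of variables $U_j\in S_j$, for $1\le j\le k$, and binary* flags *$F_{jj'}$, for $j<j'$. It supports two kinds of* job*:*

- *$\mathit{write}(j,\tau)$ sets $U_j$ to $\tau\in S_j$ and has base reward 0;*
- *$\mathit{claim}$ has base reward 1 and the preconditions $F_{jj'}=1$ for all $j<j'$.*

*The register changes only through writes. After every step, $F_{jj'}$ is set to 1 if the new values of $U_j$ and $U_{j'}$ agree, and to 0 otherwise.* □

The new register is determined by the old register and the action, so each flag has two parents in the DBN. The flags are *accurate* if they describe the current register. They are accurate after the first step, but the promise of Definition 2.1 must also hold in states where they are not.

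The basis contains an indicator for each value of each register variable, and no function of the flags. Each action either preserves a register variable or sets it to a constant. The backprojection of such an indicator therefore involves only its own variable, and a machine contributes no edges to the cost networks.

## 5. Estimating the Optimal Value

Consider the MDP with one machine, whose actions are the jobs and an *idle* action with base reward 0. Start it in any state with accurate flags.

If $\varphi$ has a unique solution, the agent writes it and then claims forever. The value is approximately $L$ minus the number of wrong register entries, which lies in $\mathcal H$. If $\varphi$ has no solution, inaccurate flags permit at most one claim, so the value is nearly constant. The basis is good in both cases, but the two values differ by almost $L$.

**Lemma 5.1** *Suppose that $\varphi$ has at most one solution. The one-machine MDP is an instance of width zero with*

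$$\varepsilon=\frac12\Big(1+\frac{(k+1)^2}{2L}\Big).$$

*If $\varphi$ is satisfiable, then $\mathcal V^*(\mathbf x_0)\ge L-k$. Otherwise $\mathcal V^*(\mathbf x_0)=0$.*

**Proof:** See Appendix A.5. □

We say that an algorithm *estimates values with factor* $\kappa$ if, with probability at least $2/3$, it outputs an interval of length at most $\kappa\varepsilon$ that contains $\mathcal V^*(\mathbf x_0)$. The factored LP does so with factor $2L$.

**Theorem 5.2** *The following hold for instances of width zero.*

1. *Let $0<\delta<1$. Unless NP = RP, no polynomial-time algorithm estimates values with factor $2L-L^\delta$. This holds even if all domains have size at most 7 and every variable has at most two parents.*
2. *Under rETH, there are $c>0$ and $\ell_0$ such that, for all fixed integers $\ell\ge\ell_0$ and $L\ge\ell^2$, no algorithm running in time $O(N^{c\ell})$ estimates values with factor $2L-\ell^2$ on the instances with horizon $L$.*

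**Proof:** See Appendix A.6. □

## 6. Planning in the Default Action Model

Theorem 5.2 shows that a planner can make one mistake of size about $\varepsilon L$. A loss of order $\varepsilon L^2$ requires such mistakes to recur throughout the horizon. We first give a simple construction that achieves this up to a factor $L^\delta$.

Let $\varphi$ have $n$ variables and $m$ clauses, repeating clauses to make $m$ a power of two. The state consists of an assignment $X_1,\dots,X_n$ and $\log_2m$ further bits that name a clause. These bits are redrawn uniformly at every step.

There is an action for each clause and each literal in it. Its preconditions require that this clause is the one named. It makes the literal true, with base reward $-1$ if the literal was false and 0 otherwise. We add a default action that leaves the assignment unchanged and is never legal. The basis consists of the constant and an indicator for every state variable.

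An agent that knows the satisfying assignment pays at most $n$ in total. An agent that never finds it keeps paying.

**Theorem 6.1** *Let $0<\delta<1$. Unless NP = RP, no planner with polynomial time per decision has loss at most $\varepsilon L^{2-\delta}$ on all instances of width zero. This holds even if the variables are binary, no variable has a parent other than itself, the basis has an indicator for every variable, and each action departs from a default transition model in one variable.*

**Proof:** See Appendix A.7. □

By Proposition 3.2, the exponent 2 is exact for this class, and the approximate linear programming algorithm of Guestrin *et al.* attains it.

Their policy iteration algorithm also takes polynomial time per iteration on these instances. The bonus of each action over the default depends only on the clause bits and one $X_v$. Greedy decision lists therefore have $O(m^2)$ branches, and eliminating the $X_v$ first keeps every table of size $O(m)$. For the same reason, their procedure for computing Bellman errors is efficient here. The best function in $\mathcal H$ has Bellman error at most $2\varepsilon$, which certifies a loss of at most $4\varepsilon L$. Good weights can thus be recognized efficiently, although they cannot be found efficiently.

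## 7. The Time Needed for Better Policies

Theorem 6.1 loses factors polynomial in the size of the formula, and its horizon grows with the formula. To match Theorem 3.3, we need an MDP with constant $\varepsilon$ and fixed $L$ in which an uninformed agent loses about $L/k$ at every step.

We let the agent hold $k$ *licenses*. A correct license is worth about $L/(2k)$, because it gives extra access to a productive machine. An inspector forces the agent to keep buying licenses until the ones it holds form a solution.

The main obstacle is to keep $\mathcal V^*$ additive. If a license merely raised the income of a machine, its worth would depend on how soon the register could be completed. The value function would then contain the product of a license indicator and the number of wrong register entries, and $\varepsilon$ would grow with $k$. We avoid this by letting a license speed up writing and claiming equally. Every occasion to use a productive machine is then worth about 1, whatever its register holds.

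### 7.1 The Construction

Take $S_1,\dots,S_k$ as in Section 4.2. Number the variables of $\varphi$ from 1 to $n$, and choose a prime $q$ with $2n\le q\le4n$. For $\sigma\in S_i$ and $j\ne i$, define the *fingerprint*

$$P_{\sigma,j}(c)=\sum_v\sigma(v)\,c^v\qquad(c\in\mathbb F_q),$$

where $v$ ranges over the variables common to groups $i$ and $j$. If $\sigma\in S_i$ and $\tau\in S_j$ agree, then $P_{\sigma,j}=P_{\tau,i}$. Otherwise their difference is a nonzero polynomial of degree at most $n$, so they differ on at least half of $\mathbb F_q$.

**State Variables:** There are three kinds.

- The *draws* $I\in\{1,\dots,k\}$, $B\in\{0,1\}$ and $C\in\mathbb F_q$ are resampled uniformly and independently at every step.
- For each $i$ there is a *license* $Y_i\in S_i$.
- For each $i$ and each $\sigma\in S_i$ there is a machine $M_\sigma$. The domain of its $i$th register variable is restricted to $\{\sigma\}$.

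**Actions:** An action consists of a triple $(i,b,c)$, a trade, and a job. It has the preconditions $I=i$, $B=b$ and $C=c$, together with those of its trade and job. Its base reward is the sum of theirs. Set

$$p=\frac{\gamma L}{2k}=\frac{L-1}{2k}.$$

The trade is one of the following.

- $\mathit{buy}(\sigma)$, for any $j$ and any $\sigma\in S_j$, sets $Y_j$ to $\sigma$ and has base reward $-p$.
- $\mathit{keep}(y)$ has no effect and base reward 0. Here $y$ lists an element $y_{\{j,j'\}}\in\mathbb F_q$ for each pair of groups. For each $j$ it has one precondition, on $Y_j$: that $P_{Y_j,j'}(c)=y_{\{j,j'\}}$ for all $j'\ne j$.

Licenses change only through purchases. The job is either *idle* or a job of a machine $M_\sigma$ with $\sigma\in S_i$. If $b=0$, a job of $M_\sigma$ has the additional precondition $Y_i=\sigma$.

**Basis Functions:** We use the constant and the indicators of all values of all licenses and register variables.

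Every precondition involves one variable, and each action preserves or overwrites each variable in the basis. The instance therefore has width zero. Buying while idle is always legal when the triple matches the draws. The start state is any state with accurate flags.

### 7.2 The Optimal Value Function

Suppose that $\varphi$ has a unique solution $(\sigma_1^*,\dots,\sigma_k^*)$. Then only the $k$ machines $M_{\sigma_i^*}$ can hold a solution. Let $d_i(\mathbf x)\le k-1$ be the number of wrong entries in the register of $M_{\sigma_i^*}$, and let $g(\mathbf x)$ count the indices $i$ with $Y_i=\sigma_i^*$. The function

$$W(\mathbf x)=p\,\big(k+g(\mathbf x)\big)-\sum_{i=1}^kd_i(\mathbf x)$$

belongs to $\mathcal H$.

**Lemma 7.1** *If $L\ge k^4$, then $W\le\mathcal V^*\le W+2$ in states with accurate flags, and $W-1\le\mathcal V^*\le W+3$ in all states. The promise therefore holds with $\varepsilon=2$.*

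**Proof:** See Appendix A.8. □

The price $p$ is exactly the worth of a correct license. An informed agent loses nothing by buying one immediately, so the inspector never harms it. Any other agent must pay this price again and again.

**Lemma 7.2** *Suppose that $L\ge k^4$ and $L>2400k$. If a legal planner has loss at most $L^2/(100k)$, then at some time $t\le L/2$ its licenses form the solution with probability greater than $1/2$.*

**Proof:** See Appendix A.9. □

### 7.3 The Lower Bound

The instance has size $2^{O(m/k)}$, and simulating a good planner on it solves $\varphi$. This gives our main result.

**Theorem 7.3** *Under rETH, there are $c>0$ and $\ell_0$ with the following property. For all fixed integers $\ell\ge\ell_0$ and $L\ge\ell^4$, no planner with time $O(N^{c\ell})$ per decision has loss at most $2\varepsilon L^2/\ell$ on all instances of width zero with horizon $L$.*

**Proof:** See Appendix A.10. □

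In this range, Theorem 3.3 is optimal up to the constant in the exponent. Choosing $\ell\ge\max(\ell_0,e/c)$ for a planner with time $O(N^e)$ gives the following consequence.

**Corollary 7.4** *Under rETH, if a planner has polynomial time per decision and loss at most $\varepsilon\,\psi(L)$ on all instances of width zero, then $\psi(L)=\Omega(L^2)$.* □

## 8. Related Work

### 8.1 Error Bounds and Lookahead

The constant $2L$ in Lemma 3.1 is due to de Farias and Van Roy (2003). Lakshminarayanan, Bhatnagar, and Szepesvári (2018) and Shariff and Szepesvári (2020) obtain bounds of the same order from the constraints at a few core states. The latter solve a new LP at each visited state and achieve loss $O(\varepsilon L^2)$.

Theorem 3.3 combines this use of an LP with the sparse sampling of Kearns *et al.* (2002). The gain of a factor $\ell$ from acting in blocks is familiar from Scherrer and Lesner (2012) and from Efroni, Ghavamzadeh, and Mannor (2020). Tightness examples for particular methods, such as those of Bertsekas and Tsitsiklis (1996) for approximate policy iteration, leave open whether another algorithm could do better. Our results address all algorithms.

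### 8.2 Hardness Results

Succinctly described MDPs are intractable when no basis is supplied (Mundhenk, Goldsmith, Lusena, & Allender, 2000). Petrik and Zilberstein (2010) show that minimizing the Bellman error over a span is NP-hard. That result concerns one optimization criterion and does not limit planners that work in another way. Weisz, Amortila, and Szepesvári (2021) prove query lower bounds under linear realizability, which do not apply when the model is given.

The closest work is that of Kane *et al.* (2022), later strengthened to a nearly exponential bound (Kane, Liu, Lovett, Mahajan, Szepesvári, & Weisz, 2023). Their 2022 reduction starts from Unique 3-SAT, stores an assignment in the state, and makes the optimal value a function of the distance to the solution. We take this idea from them. The observation that a violated clause offers a step toward the solution, used there and in our Section 6, goes back at least to Papadimitriou (1991).

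Their MDPs are accessed through a simulator and have exactly linear optimal value functions. With small factored LPs, exact linearity makes planning easy by Lemma 3.1, and it even permits efficient learning (Deng, Devic, & Juba, 2022). Their results thus give no bound on the amplification of $\varepsilon$ in our setting. We know of no earlier result that identifies the optimal amplification for explicitly given factored MDPs.

Grouping clauses is a standard step in parameterized lower bounds (Chen, Huang, Kanj, & Xia, 2006). The inspector uses the usual polynomial test for equality (Kushilevitz & Nisan, 1997).

## 9. Conclusions

We have determined how the error of a basis limits efficient planning in factored MDPs. Unless NP = RP, the factor $2L$ achieved by the factored LP for values is optimal up to lower-order terms. Under rETH, policy loss $2\varepsilon L^2/\ell$ takes time $N^{\Theta(\ell)}$ when $\ell$ is large and $L\ge\ell^4$. Both limits already appear at width zero, so better methods for handling cost networks cannot remove them. Stronger guarantees must rest on an assumption beyond the closeness of $\mathcal V^*$ to the span.

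Some questions remain. We have not settled the tradeoff for $L^{1/4}<\ell\le L$. Our constructions for Theorems 5.2 and 7.3 also use flags that the basis omits, and the bounds for fixed horizons use large domains. Theorem 6.1 needs neither, but it determines only the exponent of $L$. It would be interesting to obtain the exact tradeoff for that more restricted class.

## Appendix A. Proofs

We repeatedly use $1+\gamma L=L$ and, for integers $t\ge0$,

$$1-\frac tL\;\le\;\gamma^t\;\le\;1-\frac tL+\frac{t^2}{2L^2}.\tag{1}$$

In particular, $\gamma^t\ge1/2$ for $1\le t\le L/2$, and this range contains at least $L/3$ integers. After Appendix A.4, all policies are taken to be legal.

### A.1 Proof of Lemma 3.1

If $f\ge\mathcal T^*f$, monotonicity gives $f\ge(\mathcal T^*)^tf$ for all $t$, and the right side converges to $\mathcal V^*$.

Now take $f_0\in\mathcal H$ with $\|f_0-\mathcal V^*\|_\infty\le\varepsilon$. Then $\mathcal T^*f_0\le\mathcal V^*+\gamma\varepsilon\le f_0+(1+\gamma)\varepsilon$. The function $f=f_0+(1+\gamma)\varepsilon L$ is feasible, because

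$$\mathcal T^*f\le f_0+(1+\gamma)\varepsilon(1+\gamma L)=f.$$

It satisfies $f\le\mathcal V^*+\varepsilon+(1+\gamma)\varepsilon L=\mathcal V^*+2\varepsilon L$. □

### A.2 Proof of Proposition 3.2

Let $f$ be the LP solution, and let $f_1$ be a feasible function with $f_1\le\mathcal V^*+2\varepsilon L$. The difference $u=f-f_1$ is affine in the bits of the state. Its mean is at most 0 by the optimality of $f$, and $u\ge-2\varepsilon L$ because $f\ge\mathcal V^*$.

If $\bar{\mathbf x}$ is the complement of $\mathbf x$, then $u(\mathbf x)+u(\bar{\mathbf x})$ is twice the mean of $u$. Hence $u\le2\varepsilon L$, and so $0\le f-\mathcal V^*\le4\varepsilon L$. For the greedy action $a$,

$$\mathcal V^*(\mathbf x)\le\mathcal T^*f(\mathbf x)\le R(\mathbf x,a)+\gamma\,E[\mathcal V^*(\mathbf x')\mid\mathbf x,a]+4\varepsilon L.$$

Summing this inequality along the trajectory with weights $\gamma^t$ proves the bound. □

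### A.3 Proof of Theorem 3.3

Let $A$ be the action set and $V_{max}=R_{max}L$. The constant $V_{max}$ is feasible, so $|\widehat{\mathcal V}|\le V_{max}$. Define

$$J_j=(\mathcal T^*)^j\widehat{\mathcal V},\qquad Q_j(\mathbf x,a)=R(\mathbf x,a)+\gamma E[J_{j-1}(\mathbf x')\mid\mathbf x,a].$$

We estimate these recursively, starting from $\tilde J_0=\widehat{\mathcal V}$. To compute $\tilde Q_j(\mathbf x,a)$, replace the expectation by the average of $M$ independent evaluations of $\tilde J_{j-1}$ at sampled successors. Set $\tilde J_j=\max_a\tilde Q_j$. All estimates lie in $[-V_{max},V_{max}]$.

Let $e_0=0$ and $e_j=\max_{\mathbf x}E\max_a|\tilde Q_j(\mathbf x,a)-Q_j(\mathbf x,a)|$. Each average has bias at most $e_{j-1}$ and standard deviation at most $V_{max}/\sqrt M$. Therefore

$$e_j\le e_{j-1}+|A|\,V_{max}/\sqrt M.$$

With $M=\lceil(\ell^2|A|V_{max}/\varepsilon)^2\rceil$, we have $e_j\le\varepsilon/\ell$ for all $j\le\ell$.

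When $j$ steps remain in the current block, the planner chooses an action $a$ maximizing a fresh estimate $\tilde Q_j(\mathbf x,\cdot)$. Then $E\,Q_j(\mathbf x,a)\ge J_j(\mathbf x)-2\varepsilon/\ell$. Over a block that starts in $\mathbf x$ and has rewards $R_t$, these inequalities telescope to

$$E\Big[\sum_{t<\ell}\gamma^tR_t+\gamma^\ell\widehat{\mathcal V}(\mathbf x_\ell)\Big]\ge J_\ell(\mathbf x)-\frac{2\varepsilon}{\ell}L(1-\gamma^\ell).$$

By Lemma 3.1, $J_\ell\ge\mathcal V^*$ and $\widehat{\mathcal V}\le\mathcal V^*+2\varepsilon L$. Summing over blocks bounds the loss by

$$\frac{2\varepsilon L\gamma^\ell}{1-\gamma^\ell}+\frac{2\varepsilon L}{\ell}\le\frac{2\varepsilon L(\gamma L+1)}{\ell}=\frac{2\varepsilon L^2}{\ell},$$

where we used $1-\gamma^\ell\ge\ell\gamma^{\ell-1}/L$. A decision solves at most $(|A|M)^\ell=N^{O(\ell)}$ factored LPs. □

### A.4 Proof of Lemma 4.1

Follow the planner until it first proposes an illegal action. From that step on, take arbitrary legal actions, found by enumeration. Measured from that step, the original return is at most $L-(p+1)L=-pL$, and the new return is at least $-pL$. □

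### A.5 Proof of Lemma 5.1

If there is no solution, a claim can be legal only at the first step. Thus $\mathcal V^*$ is 1 when all flags equal 1, and is 0 otherwise. It lies within $1/2\le\varepsilon$ of a constant, and $\mathcal V^*(\mathbf x_0)=0$.

Suppose that there is a unique solution, and let $d\le k$ count the wrong register entries. With accurate flags, $d$ writes are necessary and sufficient before claiming, so $\mathcal V^*=\gamma^dL$. Since the flags are accurate after one step, a general state falls into one of four cases:

| | All flags equal 1 | Some flag equals 0 |
|---|---|---|
| $d=0$ | $L$ | $L-1$ |
| $d>0$ | $\max\{\gamma^dL,\ 1+\gamma^{d+1}L\}$ | $\gamma^dL$ |

By (1), in every case

$$-1\le\mathcal V^*-(L-d)\le\frac{(k+1)^2}{2L}.$$

The function $L-d$ is in $\mathcal H$, and a constant shift of it has error at most $\varepsilon$. Finally, $\mathcal V^*(\mathbf x_0)=\gamma^dL\ge L-k$. □

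### A.6 Proof of Theorem 5.2

For the instance of Lemma 5.1,

$$\big(2L-2(k+1)^2\big)\varepsilon=\big(L-(k+1)^2\big)\Big(1+\frac{(k+1)^2}{2L}\Big)\le L-\frac{(k+1)^2}{2}<L-k.$$

An interval of at most this length that contains $\mathcal V^*(\mathbf x_0)$ therefore contains 0 exactly when $\varphi$ is unsatisfiable.

For part 1, take $k=m$, so that $|S_i|\le7$, and take $L=\lceil(2(m+1)^2)^{1/\delta}\rceil$. The instance has polynomial size, and $L^\delta\ge2(k+1)^2$. Now apply (F1).

For part 2, take $k=\lfloor\ell/2\rfloor-1$. For large $\ell$, we have $2(k+1)^2\le\ell^2$ and $\ell\le4k$. For fixed $k$ and $L$ and all large $m$, both $N$ and the time to build the instance are at most $2^{c_1m/k}$, where $c_1$ is an absolute constant. The assumed algorithm would decide $\varphi$ in time $O(2^{c_1m/k+4cc_1m})$. This contradicts (F2) if $c\le s/(8c_1)$ and $k\ge2c_1/s$. □

### A.7 Proof of Theorem 6.1

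Suppose that $\varphi$ has a unique satisfying assignment. Let $d(\mathbf x)$ be the Hamming distance from the stored assignment to it, so that $d\in\mathcal H$.

Consider the policy that always selects a literal of the named clause that is true in the satisfying assignment. It pays only when it corrects a variable, so $\mathcal V^*\ge-d$.

Now consider any policy, and let $\theta_j$ be the time of its $j$th payment. Until it has paid $d$ times, its assignment violates some clause. At each time $t\ge1$, such a clause is named with conditional probability at least $1/m$, which forces a payment. Hence $E\theta_j\le jm$ for $j\le d$. By (1),

$$\mathcal V^*\le-\sum_{j\le d}\Big(1-\frac{jm}{L}\Big)\le-d+\frac{mn^2}{L}.$$

The promise thus holds with $\varepsilon=mn^2/L$. Choose $L=\lceil(25m^2n^2)^{1/\delta}\rceil$. Then $N$ is polynomial in $m$, and both $n$ and $\varepsilon L^{2-\delta}$ are at most $L/(25m)$.

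Suppose that at every time $1\le t\le L/2$ the planner's assignment is unsatisfying with probability at least $1/2$. Its expected discounted payments are then at least

$$\frac L3\cdot\frac12\cdot\frac1{2m}=\frac L{12m}.$$

Its loss is at least $L/(12m)-n>L/(25m)\ge\varepsilon L^{2-\delta}$.

A planner with the stated guarantee must therefore reach the satisfying assignment by time $L/2$ with probability greater than $1/2$. Simulate it twice, enforcing its time bound, and accept only if a satisfying assignment appears. This algorithm never accepts an unsatisfiable formula, and it accepts a uniquely satisfiable one with probability at least $3/4$. Now apply (F1). □

### A.8 Proof of Lemma 7.1

First let $\mathbf x$ have accurate flags, and fix any policy. Write $g_t=g(\mathbf x_t)$ and $d_i=d_i(\mathbf x)$. Let $b_t\in\{0,1\}$ indicate a purchase at time $t$.

Call $t$ an *opportunity for $i$* if $I=i$ at time $t$ and either $B=1$ or $Y_i=\sigma_i^*$. Jobs of $M_{\sigma_i^*}$ can be performed only at these times. Let $o_t\in\{0,1\}$ indicate that $t$ is an opportunity for some $i$.

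**Counting opportunities.** For $t\ge1$, the draws are independent of the current licenses. Hence $Eo_t=(k+Eg_t)/(2k)$. Writing $g_t$ as $g_0$ plus its increments gives

$$\sum_{t\ge1}\gamma^tg_t=\gamma L\Big(g_0+\sum_{t\ge0}\gamma^t(g_{t+1}-g_t)\Big).$$

Since $p=\gamma L/(2k)$, it follows that

$$E\sum_{t\ge0}\gamma^to_t=o_0+p(k+g_0)+p\,E\sum_{t\ge0}\gamma^t(g_{t+1}-g_t).\tag{2}$$

**Counting claims.** The flags remain accurate, so only the machines $M_{\sigma_i^*}$ can claim. Let $\theta_{ij}$ be the time of the $j$th opportunity for $i$. A write corrects at most one entry, so no claim occurs at $\theta_{ij}$ for $j\le d_i$. The expected return is therefore at most

$$E\sum_t\gamma^to_t-\sum_i\sum_{j\le d_i}E\gamma^{\theta_{ij}}-p\,E\sum_t\gamma^tb_t.$$

Substituting (2) and using $g_{t+1}-g_t\le b_t$ bounds this by

$$o_0+p(k+g_0)-\sum_i\sum_{j\le d_i}E\gamma^{\theta_{ij}}.\tag{3}$$

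**Upper bound.** Every time with $I=i$ and $B=1$ is an opportunity for $i$. At each $t\ge1$, this event occurs independently with probability $1/(2k)$, so $E\theta_{ij}\le2kj$. By (1) and $d_i\le k-1$, expression (3) is at most

$$o_0+W(\mathbf x)+\sum_{i=1}^k\sum_{j=1}^{k-1}\frac{2kj}{L}\le o_0+W(\mathbf x)+\frac{k^4}{L}\le W(\mathbf x)+2.$$

**Lower bound.** Consider the following policy. If some license is wrong, it buys the correct one. Otherwise it keeps its licenses, which is legal for a suitable $y$ because they agree pairwise. At each opportunity for $i$, it corrects an entry of $M_{\sigma_i^*}$ if one is wrong, and claims otherwise. At all other times its job is idle.

This policy has $g_{t+1}-g_t=b_t$, and it claims at all but the first $d_i$ opportunities for $i$. Its expected return therefore equals (3), which is at least $W(\mathbf x)$.

**Arbitrary flags.** Let $\mathbf x$ be any state, and let $\tilde{\mathbf x}$ be the same state with accurate flags. Flags affect no transition and no precondition except those of a claim. An action that is legal in one of these two states is legal in the other once any claim is replaced by idle. This replacement preserves the transition and lowers the reward by at most 1. Hence $|\mathcal V^*(\mathbf x)-\mathcal V^*(\tilde{\mathbf x})|\le1$.

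Since $W(\mathbf x)=W(\tilde{\mathbf x})$, we obtain $W-1\le\mathcal V^*\le W+3$. Thus $W+1\in\mathcal H$ has error at most 2. □

### A.9 Proof of Lemma 7.2

Suppose instead that, at every time $1\le t\le L/2$, the licenses fail to form the solution with probability at least $1/2$. On this event two licenses disagree. The draw $C$ is independent of them, so their fingerprints differ with conditional probability at least $1/2$. In that case no *keep* trade is legal, and the planner must buy.

Thus $Eb_t\ge1/4$ at all these times, and

$$E\sum_t\gamma^tb_t\ge\frac L3\cdot\frac12\cdot\frac14=\frac L{24}.$$

Claims earn at most $L$ in total, and $p\ge L/(4k)$. The planner's expected return is therefore at most $L-L^2/(96k)$. By Lemma 7.1,

$$\mathcal V^*(\mathbf x_0)\ge W(\mathbf x_0)\ge\frac{L-1}{2}-k(k-1)\ge0.$$

The loss is at least $L^2/(96k)-L$. This exceeds $L^2/(100k)$ because $L>2400k$, a contradiction. □

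### A.10 Proof of Theorem 7.3

Take $k=\lfloor\ell/400\rfloor$, with $\ell_0$ large enough that $k\ge2$. Then $400k\le\ell\le800k$, and $L\ge\ell^4$ implies the hypotheses of Lemmas 7.1 and 7.2. With $\varepsilon=2$,

$$\frac{2\varepsilon L^2}{\ell}\le\frac{L^2}{100k}.$$

We next bound the size of the instance, treating $k$ and $L$ as constants. There are $O(D)$ variables, each with at most two parents and a domain of size $O(D+q)$. There are $O(D^2)$ basis functions. The number of actions is at most

$$2kq\cdot\big(kD+q^{k^2}\big)\cdot\big(1+D(kD+1)\big).$$

Moreover, $q\le12m$, the ratio $R_{max}/\varepsilon$ is constant, and the width is zero.

So $N$, and the time needed to build the instance and simulate $L$ steps of a legal version of a planner, are at most $D^{O(1)}m^{O(k^2)}$, apart from the planner's own computation. The exponent of $D$ is an absolute constant. For large $m$, these quantities are therefore at most $2^{c_1m/k}$, with $c_1$ an absolute constant.

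Suppose that a planner as in the theorem exists. Given a formula with at most one satisfying assignment, build the instance and simulate the legal version of the planner twice up to time $L/2$, enforcing its time bound. Accept if the licenses ever form a solution.

An unsatisfiable formula is never accepted. By Lemmas 4.1, 7.1 and 7.2, a satisfiable one is accepted with probability at least $3/4$. The total time is

$$O\big(2^{c_1m/k}N^{c\ell}\big)=O\big(2^{c_1m/k+800cc_1m}\big).$$

Choose $c=s/(1600c_1)$, and choose $\ell_0$ so that $k\ge2c_1/s$. The time is then $O(2^{sm})$, contradicting (F2). □
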